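# The Minimax Rate of Nonconvex Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of $n$ examples gives a pairwise learner about $n^2$ loss functions. We determine how much they are worth when the loss is smooth and nonconvex and the dimension is unrestricted. Let $\sigma^2$ bound the variance of the Hájek projection of the gradient. The smallest population gradient norm that any learner can guarantee is $(\sigma/n)^{1/3}+n^{-1/2}$, up to logarithmic factors. A multiscale variance-reduced method attains this rate. The lower bound is information-theoretic: the learner knows the loss and may reuse its data with unlimited computation. It covers exactly degenerate losses ($\sigma=0$), for which any fixed gradient can be estimated with error $O(1/n)$. For these losses the number of examples needed equals, up to logarithms, the worst-case number of steps of noiseless gradient descent.

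## 1 Introduction

In ranking, metric learning and minimum error entropy learning, a model is scored on two examples at a time. The empirical risk is then a U-statistic, and its many terms can make it much more accurate than an average over disjoint pairs. By Hoeffding's formula [15], the empirical gradient at a fixed model has error $O(\sigma/\sqrt n+1/n)$. Here $\sigma$ measures the noise that remains after averaging over one member of the pair. It can be far smaller than the noise of a single pair, as happens for kernel-smoothed criteria with a narrow bandwidth [21].

Lei, Liu and Ying [17] gave the first population gradient bounds for stochastic gradient descent (SGD) in nonconvex pairwise learning. In terms of the gradient norm, their rate is $(d/n)^{1/4}$ in dimension $d$, and $n^{-1/4}$ for generalized linear losses. They proposed dimension-independent analysis and variance reduction as directions for further work. A more basic question lies behind both. How small can *any* method make the population gradient, and how much of the accuracy of a U-statistic survives nonconvex optimization?

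We answer this question for every $\sigma$. Our contributions are the following.

1. We give an algorithm that reaches gradient norm $\epsilon$ with $O(\sigma\epsilon^{-3}+\epsilon^{-2}\log^{3/2}(2/\epsilon))$ examples and $O(\epsilon^{-3})$ gradient computations, in any dimension. Variance reduction on disjoint pairs uses $\epsilon^{-3}$ examples.

2. We prove a matching lower bound, up to logarithms, for all learning algorithms. It counts examples and does not charge for computation.

3. We show that exact degeneracy does not break the barrier $n^{-1/2}$. This phenomenon is specific to pairs, since a pointwise loss with $\sigma=0$ is learned from one example.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

We begin with generalization in nonconvex learning. Uniform convergence of gradients was developed in [11, 18] and extended to pairs in [17]. For general smooth losses these bounds grow with the dimension. Lei [16] obtained the dimension-free rate $n^{-1/6}$ for pointwise SGD through stability. One pass over fresh data gives $n^{-1/4}$ with SGD [13] and $n^{-1/3}$ with recursive variance reduction [10, 19]. Applied to disjoint pairs, the latter is the best previous dimension-free guarantee we know for our problem. It does not improve as $\sigma$ decreases.

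We next consider lower bounds. Finding an $\epsilon$-stationary point requires order $\epsilon^{-2}$ exact gradient queries [4] and order $\epsilon^{-3}$ stochastic queries under mean-squared smoothness [1]. SGD requires order $\epsilon^{-4}$ steps [8]. Chen et al. [5] allow saved samples to be queried again, but still charge for each evaluation. Such results do not bound the number of *examples* needed by a learner that sees entire loss functions. Foster et al. [12] showed that the two complexities differ even for convex problems.

For pairwise learning, Clémençon, Lugosi and Vayatis [6] used the Hájek projection to obtain fast rates under capacity assumptions. Papa, Clémençon and Bellet [20] studied gradient estimates formed from incomplete U-statistics. Our algorithm combines these estimates with nested and tree-based variance reduction [2, 24].

Our lower bound uses fingerprinting [3], and the strategy of identifying and disabling examples from adaptive data analysis [14, 22]; see also the Bayesian setting of [9]. Encoding sample information in the model is also central to lower bounds for particular convex algorithms, such as [23]. Three further difficulties arise here. The learner can inspect all future queries in advance. Every stationary point, including every saddle, must be hard to find. Finally, the loss must be exactly degenerate when $\sigma=0$.

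## 3 Problem Formulation

### 3.1 Pairwise Learning

Let $S=(z_1,\ldots,z_n)$ be independent draws from a distribution $\rho$ on $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z^2\to\mathbb R$ be a loss. The population risk is $F(\mathbf w)=\mathbb E f(\mathbf w;Z,Z')$ for independent $Z,Z'\sim\rho$. We take $f$ to be symmetric in its two examples, since symmetrization does not change $F$.

**Assumption 1 (Smoothness).** Each $f(\cdot;z,z')$ is nonnegative and has a $1$-Lipschitz gradient.

**Assumption 2 (Initial Risk and Variance).** We have $F(0)\le1$, and $\mathbb E\|\nabla f(\mathbf w;Z,Z')-\nabla F(\mathbf w)\|^2\le1$ for all $\mathbf w$.

**Assumption 3 (Hájek Variance).** For some $\sigma\in[0,1]$ and all $\mathbf w$,
$$\mathbb E\big\|\mathbb E[\nabla f(\mathbf w;Z,Z')\mid Z]-\nabla F(\mathbf w)\big\|^2\le\sigma^2.$$

For $\sigma=1$, Assumption 3 follows from Assumption 2. We call a problem *degenerate* if $\sigma=0$.

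### 3.2 Minimax Risk

An algorithm $A$ is any measurable, possibly randomized, map from samples to models. It may depend on $f$ and $\sigma$. Define
$$\mathfrak M_n(\sigma)=\sup_{d,\mathcal Z,f}\ \inf_A\ \sup_\rho\ \mathbb E\|\nabla F(A(S))\|,$$
where $f$ satisfies Assumption 1 and $\rho$ satisfies Assumptions 2 and 3.

**Theorem 1 (Minimax rate).** *There are absolute constants $c,C,n_0>0$ such that for all $n\ge n_0$ and $\sigma\in[0,1]$,*
$$\frac{c}{\log^{19}n}\Big(\Big(\frac\sigma n\Big)^{1/3}+\frac1{\sqrt n}\Big)\le\mathfrak M_n(\sigma)\le C\Big(\Big(\frac\sigma n\Big)^{1/3}+\frac{\log^{3/4}n}{\sqrt n}\Big).$$

Theorem 1 follows from Theorems 2 and 3 below.

**Remark 1.** Reducing the Hájek variance helps until $\sigma\approx n^{-1/2}$, and no further. With $m$ independent pairs, variance reduction achieves the rate $m^{-1/3}$. Measured against that rate, the $n^2$ pairs of a degenerate problem are worth $n^{3/2}$ independent pairs. For estimating a single gradient they are worth $n^2$.

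## 4 Upper Bound by Multiscale Variance Reduction

The algorithm tracks the gradient through its differences over dyadic stretches of the trajectory. Over a distance $r$, the degenerate part of a difference can be estimated to accuracy $\epsilon$ from about $r/\epsilon$ examples. The trajectory has length $O(1/\epsilon)$, so this part costs about $\epsilon^{-2}$ examples at each scale.

For $\epsilon\in(0,1]$, set $\eta=\epsilon/2$, $T=\lceil8/\epsilon^2\rceil$ and $k=\lceil\log_2(1/\eta)\rceil$. For $0\le j\le k$, let $r_j=2^j\eta$ and $\alpha_j=\min\{r_j/\sigma,\sigma/r_j\}^{1/2}$, with $\alpha_j=0$ if $\sigma=0$. Put
$$n_j=\Big\lceil2000\Big(\frac{\sigma r_j\alpha_j}{\epsilon^2}+\frac{\sqrt k\,r_j}\epsilon\Big)\Big\rceil,\qquad B_j=\Big\lceil\frac{2000\,r_j^{3/2}}{\epsilon^2}\Big\rceil.$$

> **Algorithm 1: Multiscale Variance Reduction**
>
> Set $\mathbf w_0=0$. For $t=0,\ldots,T-1$:
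> 1. Let $j\le k$ be the largest integer such that $2^j$ divides $t$.
> 2. Take $n_j$ unused examples. Draw $B_j$ pairs of distinct indices among them, independently and uniformly. Let $\widehat F_t$ be the average loss on these pairs.
> 3. If $j=k$, set $\mathbf v_t=\nabla\widehat F_t(\mathbf w_t)$. Otherwise set $\mathbf v_t=\mathbf v_{t-2^j}+\nabla\widehat F_t(\mathbf w_t)-\nabla\widehat F_t(\mathbf w_{t-2^j})$.
> 4. Set $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf v_t/\|\mathbf v_t\|$, using any unit direction if $\mathbf v_t=0$.
>
> Return a uniformly chosen point among $\mathbf w_0,\ldots,\mathbf w_{T-1}$.

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, the output $\widehat{\mathbf w}$ of Algorithm 1 satisfies $\mathbb E\|\nabla F(\widehat{\mathbf w})\|\le\epsilon$. The algorithm uses $O(\sigma\epsilon^{-3}+\epsilon^{-2}\log^{3/2}(2/\epsilon))$ examples and $O(\epsilon^{-3})$ gradient computations.*

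The proof is given in Section B.

## 5 Lower Bound for All Algorithms

**Theorem 3 (Lower bound).** *There are absolute constants $c,C,n_0>0$ with the following property. For every $n\ge n_0$ and $\sigma\in[0,1]$, there is a loss satisfying Assumption 1 in dimension $d\le\exp(n^C)$ such that, for every algorithm $A$, some $\rho$ satisfying Assumptions 2 and 3 gives*
$$\Pr\Big\{\|\nabla F(A(S))\|\ge\frac c{\log^{19}n}\max\big\{(\sigma/n)^{1/3},\,n^{-1/2}\big\}\Big\}\ge\frac12.$$

The proof is given in Section C and has three parts.

*A search problem that uses up examples.* Each internal node of a tree holds a secret vector, which the examples see with noise. To descend correctly, the learner must name a sign vector aligned with the secret and report their true correlation. An example whose own correlation exceeds the report reveals nothing further down that branch. A correct report always disables some of the learner's examples.

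*A potential with no easy stationary points.* We construct a function whose approximate stationary points all describe a correct leaf. A model stores nonnegative amplitudes over many branches, so ties between branches create no spurious saddles. Repeated tensor products let one round select polynomially many signs at a polylogarithmic cost in smoothness.

*A loss that checks the reports.* Each pair sees a tiny random subset of the secret coordinates. This suffices to check any fixed path, but tells the learner almost nothing. Rare pairs carry a correction that makes the loss exactly degenerate.

**Remark 2.** The loss is fixed before the algorithm, and only $\rho$ is unknown. Theorem 3 therefore applies to exact empirical risk minimization, to any number of epochs, to higher-order methods and to data-dependent tuning.

**Remark 3.** The dimension must grow with $n$, since otherwise uniform convergence gives faster rates. Our construction uses a dimension exponential in a power of $n$. We do not claim that this much is necessary.

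## 6 Conclusion

The dimension-free sample complexity of smooth nonconvex pairwise learning is $\sigma\epsilon^{-3}+\epsilon^{-2}$, up to logarithms. Pairing each example with many others can save a factor of about $1/\epsilon$, and no method can save more. It remains open to find the exact logarithmic factors, the smallest dimension in which the lower bound holds, and an optimal method that does not need to know $\sigma$.

# Appendix

## A Table of Notations

| Symbol | Meaning in Section C |
|---|---|
| $K$, $V_k$ | depth of the tree, set of nodes at depth $k$ |
| $\mu_v$, $D=2^J$ | secret at node $v$, its dimension |
| $\theta$, $\nu$ | noise level, clipping level |
| $[x]_c$ | coordinatewise clipping of $x$ to $[-c,c]$ |
| $\operatorname{ramp}(t)$ | $\min\{1,\max\{0,t\}\}$ |
| $\chi$ | a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$ |
| $\mathbb B_+$ | nonnegative vectors of Euclidean norm at most $1$ |

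## B Proof of Theorem 2

Consider a symmetric vector-valued kernel with variance $\zeta_2$ and Hájek variance $\zeta_1$. By Hoeffding's decomposition [15], its U-statistic on $m\ge2$ examples has variance at most $4\zeta_1/m+4\zeta_2/m^2$. Averaging over $B$ uniformly sampled pairs instead of all pairs adds at most $\zeta_2/B$.

Condition on the past at a step of level $j<k$. The kernel $\nabla f(\mathbf w_t;\cdot,\cdot)-\nabla f(\mathbf w_{t-2^j};\cdot,\cdot)$ has norm at most $r_j$. Hence
$$\zeta_2\le r_j^2,\qquad\zeta_1\le4\min\{r_j,\sigma\}^2=4\sigma r_j\alpha_j^2.$$
The same bounds hold for the kernel at level $k$, because $1\le r_k<2$. The error introduced at a step of level $j$ is therefore conditionally centered, with variance at most
$$\frac{\epsilon^2}{2000}\Big(16\alpha_j+\frac4k+\sqrt{r_j}\Big).$$

If $t$ has level $j<k$, then $t-2^j$ has a higher level. Thus $\mathbf v_t-\nabla F(\mathbf w_t)$ is a sum of martingale differences, at most one from each level. Since $\sum_j\alpha_j\le7$ and $\sum_j\sqrt{r_j}\le5$, its second moment is at most $\epsilon^2/16$.

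Smoothness gives
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\eta\|\nabla F(\mathbf w_t)\|+2\eta\|\mathbf v_t-\nabla F(\mathbf w_t)\|+\eta^2/2.$$
Summing over $t$ yields $\mathbb E\|\nabla F(\widehat{\mathbf w})\|\le1/(\eta T)+\epsilon/2+\eta/2\le\epsilon$.

Level $j$ occurs $O(1/(\epsilon r_j))$ times. Multiplying by $n_j$ and summing gives $O(\sigma\epsilon^{-3}+k^{3/2}\epsilon^{-2})$ examples. Multiplying by $2B_j$ and summing gives $O(\epsilon^{-3})$ gradient computations. □

## C Proof of Theorem 3

Throughout this section $n$ is sufficiently large. Set $\nu=\max\{1,(\sigma^2n)^{1/3}\}$ and
$$\theta=\begin{cases}\nu,&\nu>1,\\ n^{-4},&\nu=1,\end{cases}\qquad K=\Big\lceil\frac{C_1n}{\nu^2}\Big\rceil,\qquad H=4\sqrt K,\qquad\gamma=\frac{\theta^2}{n^2},$$
$$J=\lceil C_2\log n\rceil,\qquad D=2^J,\qquad N=\lceil\sqrt D\rceil.$$
The absolute constant $C_1$ and a small absolute constant $\delta$ are fixed in Lemma C.1. The constant $C_2$ is chosen last.

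A quantity is *negligible* if it is at most $n^CD^{-c}$ for constants $C,c>0$ that do not depend on $C_2$. Taking $C_2$ large makes each such quantity smaller than any prescribed inverse power of $n$.

On $\mathbb R^D$ we use the normalized inner product $\langle x,y\rangle=D^{-1}\sum_jx_jy_j$ and its norm. Vectors indexed by nodes or sign strings carry the usual Euclidean norm. For $s\in\{\pm1\}^D$, let
$$\operatorname{gap}(s,x)=\frac1D\sum_j(|x_j|-s_jx_j).$$
This is nonnegative and $2$-Lipschitz in $x$.

### C.1 A Search Problem That Uses Up Examples

Consider a tree of depth $K$. The children of an internal node $v$ are the triples $(v,s,\tau)$ with $s\in\{\pm1\}^D$, $\tau\in\gamma\mathbb Z$ and $|\tau|\le H+\gamma$. There are at most $e^D$ of them. Each internal node holds a secret $\mu_v\in\mathbb R^D$. We call the secrets *bounded* if they all have norm at most $H$.

Let $h(t)=\mathbb E[t+\theta G]_\nu$ for a standard normal $G$, applied coordinatewise to vectors. Define
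$$\kappa_v=1/\max\{1,\|h(\mu_v)\|\},\qquad t_v=[\kappa_vh(\mu_v)]_1.$$
The *error* of the edge from $v$ to $(v,s,\tau)$ is
$$\max\Big\{\frac{\operatorname{gap}(s,t_v)}\delta,\ \frac{|\tau-\langle s,\mu_v\rangle|}\gamma\Big\}.$$
Let $\operatorname{err}(v)$ be the largest edge error on the path from the root to $v$, with value $0$ at the root.

A *record* is generated from independent standard Gaussian vectors $g_v$ by setting $\xi_v=\mu_v+\theta g_v$. It is *alive* at the root. It is alive at $(v,s,\tau)$ if it is alive at $v$ and $\langle s,\xi_v\rangle<\tau+5\gamma$. The record contains $\xi_v$ only for the internal nodes at which it is alive.

**Lemma C.1.** *Draw the secrets as independent standard Gaussian vectors, and then draw $n$ independent records. Let $U$ be an independent set of at most $n^2N$ coordinates. With probability $1-o(1)$, all secrets and all noise vectors $g_v$ have norm at most $H$. Moreover, a leaf chosen from the records, the entries $(\mu_{v,j})_{v,\,j\in U}$ and independent randomness has $\operatorname{err}\le3$ with probability $o(1)$, uniformly over the rule used.*

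*Proof.* A standard Gaussian vector has norm above $H$ with probability at most $e^{-(H-1)^2D/2}\le e^{-4DK}$. There are at most $2e^{DK}$ nodes, so the first claim follows.

*Step 1: most nodes on every path are regular.* Call $v$ regular if the following three conditions hold:

- $\|\mu_v\|\le C_0$;
- at least half the entries of $\mu_v$ have magnitude above $c_0$;
- the $n\times D$ matrix of noise vectors $g_v^1,\ldots,g_v^n$ has largest singular value at most $C_0\sqrt D$.

The first and third conditions each fail with probability at most $e^{-(C_0-2)^2D/2}$. The second fails with probability at most $2^Dc_0^{D/2}$. Fix absolute constants $C_0\ge2$ and $c_0\le1$ so that the total is at most $e^{-6D}$.

Regularity is independent across nodes. The probability that some path has more than $K/2$ irregular nodes is therefore at most $e^{DK}2^Ke^{-3DK}=o(1)$.

*Step 2: correct signs correlate with the secret.* The function $h$ is odd, increasing and $1$-Lipschitz. Also $h'\ge1/3$ on $[-1/2,1/2]$, because $\theta\le\nu$ and $\nu\ge1$. At a regular node, each coordinate with $|\mu_{v,j}|\ge c_0/8$ therefore has $|t_{v,j}|\ge c_0/(24C_0)$, and the two entries have the same sign.

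If $\operatorname{gap}(s,t_v)\le3\delta$, then $s$ has the wrong sign on at most $O(\delta)D$ such coordinates. By Cauchy–Schwarz, for a small absolute $\delta$,
$$\langle s,\mu_v\rangle\ge\frac{c_0}2-\frac{c_0}4-O(\sqrt\delta)\ge\frac{c_0}8.\tag{C.1}$$

*Step 3: a fingerprinting identity.* Let $A_v$ be the set of records alive at $v$. This set is determined by the values revealed at the ancestors of $v$. The likelihood is thus the product of the Gaussian densities of the revealed values.

Given the observations, the entries $\mu_{v,j}$ with $j\notin U$ are consequently independent Gaussians, with mean $\sum_{i\in A_v}\xi^i_{v,j}/(\theta^2+|A_v|)$ and variance $\theta^2/(\theta^2+|A_v|)$. The corresponding entries of
$$X_v=\sum_{i\in A_v}(\xi_v^i-\mu_v)-\theta^2\mu_v$$
are conditionally independent and centered, with variance $\theta^2(\theta^2+|A_v|)$.

Conditioning on the observations and the independent randomness fixes the chosen path. By Chebyshev's inequality, with probability $1-o(1)$ the coordinates outside $U$ contribute at most $D^{-1/4}$ in absolute value to $\langle s,X_v\rangle$ on each of its edges. On the event in the first claim, the coordinates in $U$ contribute at most $(n\theta+\theta^2)H\sqrt{|U|/D}$. Writing $Y_i=\theta\langle s,g_v^i\rangle$, we obtain on every chosen edge
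$$\sum_{i\in A_v}Y_i=\theta^2\langle s,\mu_v\rangle+\text{negligible}.\tag{C.2}$$

*Step 4: counting disabled records.* Suppose that the preceding events hold and that the chosen leaf has $\operatorname{err}\le3$. Consider an edge of its path that leaves a regular node. Every record surviving this edge has $Y_i<8\gamma$, so the survivors contribute at most $8\theta^2/n$ to (C.2).

By (C.1), the set $E$ of records disabled on this edge satisfies $\sum_{i\in E}Y_i\ge c_0\theta^2/12$. Regularity gives $\sum_iY_i^2\le C_0^2\theta^2$. Hence, with $c_1=(c_0/(12C_0))^2$,
$$|E|\ge\max\{1,c_1\theta^2\}\ge c_1\nu^2.$$
These sets are disjoint along the path, so $n\ge c_1\nu^2K/2$. This is impossible for $C_1=3/c_1$. □

### C.2 A Potential with No Easy Stationary Points

We work first with constrained maximization. A point $y$ of a convex set is *stationary for $\Psi$ with residual $e$* if $\langle\nabla\Psi(y)-e,y'-y\rangle\le0$ for all feasible $y'$.

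We use one elementary fact repeatedly. If $p$ maximizes $\langle g,\cdot\rangle$ over $\mathbb B_+$, then
$$g_+=\lambda p,\qquad\lambda=\|g_+\|=\langle g,p\rangle.\tag{C.3}$$
In particular $g\le\lambda p$ coordinatewise, and $\|p\|=1$ whenever $g_+\ne0$.

**Selecting a sign vector.** Let $B$ range over the dyadic blocks of the $D$ coordinates, with weights $\omega_B=|B|/D$. Let $\mathcal K$ consist of the points $y=(x,p)$ with $x\in[-1,1]^D$ and with $p_B\in\mathbb B_+$ indexed by $\{\pm1\}^B$ for each $B$. We use the norm
$$\|y\|^2=\|x\|^2+\sum_B\omega_B\|p_B\|^2,$$
so that $\|y\|^2\le J+2$ on $\mathcal K$. Write $p_*$ for the vector belonging to the full block.

For a block $B$ with halves $B',B''$, define
$$S_B(s)=2+\frac1{|B|}\sum_{j\in B}s_jx_j,\qquad\bar S_B=\sum_sS_B(s)p_B(s)^2,\qquad\phi_B=2^{-|B|/2}\mathbf 1+p_{B'}\otimes p_{B''}.$$
The tensor product is omitted for singletons. Set
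$$\Gamma(x,p)=-\frac{J^4}2\|x\|^2+\sum_B\omega_B\Big(\frac{J^2}2\bar S_B+\langle p_B,\phi_B\rangle\Big).$$

Each term in parentheses has first and second derivatives $O(J^2)$, when $x$ is measured by its root mean square on $B$. The blocks of each size partition the coordinates, and each $p_B$ appears in at most two terms. Hence $\Gamma$, its gradient and its Hessian have norm $O(J^4)$ on $\mathcal K$.

**Lemma C.2.** *Let $q\in\mathbb R^D$. Suppose $(x,p)\in\mathcal K$ is stationary for $\Gamma+J^4\langle q,x\rangle$ with a residual of norm at most $J^{-3}$. Then $\|p_*\|=1$ and*
$$\sum_sp_*(s)^2\operatorname{gap}(s,[q]_1)=O(1/J).$$

*Proof.* The sum over blocks has $x$-gradient $O(J^3)$. Stationarity in $x$ thus gives $x=[q+r]_1$ for some $r$ with $\|r\|=O(1/J)$.

Call $B$ good if its part of the residual satisfies $\|e_B\|\le J^{-2}$. The bad blocks have total weight at most $J^{-2}$, and the full block is good.

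The gradient in $p_B$ is $J^2S_Bp_B+\phi_B+\beta_B$. The term $\beta_B$ comes from the parent block and satisfies $\beta_B\ge0$ and $\|\beta_B\|\le2$. Also $1\le\|\phi_B\|\le2$. For a good block, (C.3) therefore gives $\|p_B\|=1$ and $\lambda\le J^2\bar S_B+5$. Its coordinatewise form gives
$$S_B(s)\ge\bar S_B+5J^{-2}\quad\Longrightarrow\quad\phi_B(s)\le e_B(s).\tag{C.4}$$

For a good singleton $\{j\}$ the right side of (C.4) is impossible, so $\bar S_B\ge2+|x_j|-5J^{-2}$.

Now suppose that $B$ and both its halves are good. The squared entries of $p_{B'}\otimes p_{B''}$ form a probability distribution, under which $S_B$ has mean $(\bar S_{B'}+\bar S_{B''})/2$. By (C.4), this distribution gives mass at most $J^{-4}$ to the strings with $S_B(s)\ge\bar S_B+5J^{-2}$. Since $S_B\le3$,
$$\bar S_B\ge\tfrac12(\bar S_{B'}+\bar S_{B''})-8J^{-2}.$$

For all remaining blocks these inequalities fail by at most $3$, and those blocks have total weight at most $3J^{-2}$. Multiplying by $\omega_B$ and summing over all blocks, the terms telescope. We obtain $\sum_sp_*(s)^2\operatorname{gap}(s,x)=O(1/J)$. Replacing $x$ by $[q]_1$ costs another $O(1/J)$. □

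**Following the tree.** Fix bounded secrets. For $v\in V_k$, define two filters:
$$R_v=\operatorname{ramp}\big(2K(1-\operatorname{err}(v))+2k\big),\qquad P_v=\operatorname{ramp}\big(2K(1-\operatorname{err}(v))+2k+1\big).$$
They have the following properties.

- **(F1)** $R_v>0$ implies $P_v=1$, and $P_v>0$ implies $\operatorname{err}(v)\le3$.
- **(F2)** For each $(v,s)$, at most seven values of $\tau$ have $R_{(v,s,\tau)}>0$.
- **(F3)** If $P_v>0$ and $\operatorname{gap}(s,t_v)\le\delta$, then $R_{(v,s,\tau)}=1$ for the grid point $\tau$ nearest to $\langle s,\mu_v\rangle$.

The variables are $\mathbf w=(a_1,\ldots,a_K,b,(y_v)_v)$, with the direct-sum norm. Here $a_k$ has entries $a_u$ for $u\in V_k$, while $b$ and $y_v=(x_v,p_v)$ are indexed by internal nodes. The feasible set is
$$\mathcal C=\{\mathbf w:\ a_k\in\mathbb B_+\text{ for all }k,\quad b\in\mathbb B_+,\quad y_v\in b_v\mathcal K\text{ for all }v\}.$$
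It is compact and convex. The vector $a_k$ stores nodes of depth $k$. The vector $b$ selects the nodes being expanded, and its unit norm will keep the gradient noise independent of $K$.

Fix $a_{\rm root}=1$ and put $m_k=\sum_{u\in V_k}P_ua_u^2$, so that $m_0=1$. Define
$$\begin{aligned}\Phi(\mathbf w)={}&J^6\sum_{k=1}^Km_k+J^5\sum_{k=1}^K\chi(16m_k)\sum_{v\in V_{k-1}}P_va_vb_v\\&+\sum_{k=1}^K\chi(8m_k)\sum_{u=(v,s,\tau)\in V_k}R_ua_up_{v,*}(s)+\sum_vb_v^2\,\Gamma(y_v/b_v),\end{aligned}\tag{C.5}$$
where the last summand is zero if $b_v=0$. For a family of vectors $q_v\in\mathbb R^D$, put
$$Q(\mathbf w;q)=J^4\,\chi\Big(\frac13\sum_v\big(b_v^2+\|x_v\|^2\big)\Big)\sum_vb_v\langle q_v,x_v\rangle.$$

The cutoff in $Q$ equals $1$ near $\mathcal C$. The function $Q$ is linear in $q$. Its value, gradient and Hessian are $O(J^4\max_v\|q_v\|)$ everywhere.

On $\mathcal C$ we have $|\Phi|=O(J^6K)$, and $\nabla\Phi$ is $O(J^6)$-Lipschitz. Indeed, by (F2), the terms with a given $k$ in the first three sums have Hessian $O(J^6)$, and they involve only two adjacent depths. The last sum is separable over $v$. Each of its terms has Hessian $O(J\cdot J^4)$ and a gradient that vanishes as $b_v\to0$.

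**Lemma C.3.** *Suppose $\|q_v\|\le2$ for all $v$, and $\|q_v-\kappa_vh(\mu_v)\|\le1/J$ whenever $P_v>0$. If $\mathbf w\in\mathcal C$ is stationary for $\Phi+Q(\cdot;q)$ with residual $\|e\|\le J^{-4}$, then $m_K>1/16$.*

*Proof. Step 1: unfinished depths.* For $u=(v,s,\tau)\in V_k$, the derivative in $a_u$ has the form $2c_kP_ua_u+r_u$. Here $c_k=J^6+O(J^5)$ is the partial derivative in $m_k$. The vector $(r_u)_{u\in V_k}$ has norm $O(J^5)$, and $r_u\ge\chi(8m_k)R_up_{v,*}(s)$.

If $m_k\le1/4$, the multiplier in (C.3) is $\lambda=2c_km_k+O(J^5)\le2c_k-J^6$. By (F1), this implies
$$J^6a_u+\chi(8m_k)R_up_{v,*}(s)\le e_u\qquad\text{whenever }\chi(8m_k)R_u>0.\tag{C.6}$$
By (C.6) and (F2), the $p$-gradient of the third sum in (C.5) has norm at most $\sqrt7J^{-6}\|e\|$. Absorb it into the residual. Then $(b,y)$ is stationary, with a residual $e'$ of norm at most $2J^{-4}$, for
$$\sum_v\big(\psi_vb_v+b_v^2\,\Gamma_v(y_v/b_v)\big).$$
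Here $\Gamma_v=\Gamma+J^4\langle q_v,x\rangle$, and $\psi_v=J^5\chi(16m_{k+1})P_va_v$ for $v\in V_k$ is held fixed.

*Step 2: the nodes being expanded.* Suppose $m_K\le1/16$, and take the last $k$ with $m_k>1/16$. Then $\chi(16m_{k+1})=1$, so $\|\psi\|\ge J^5m_k\ge J^5/16$.

Write $y_v=b_v\hat y_v$, with $\hat y_v=0$ if $b_v=0$. Vary $b$ while holding the $\hat y_v$ fixed. Stationarity shows that $b$ maximizes $\langle\psi+\zeta,\cdot\rangle$ on $\mathbb B_+$, where
$$\zeta_v=2b_v\Gamma_v(\hat y_v)-e'_{b_v}-\langle e'_{y_v},\hat y_v\rangle,\qquad\|\zeta\|=O(J^4).$$
By (C.3), $\|b\|=1$, and the part of $b$ outside the support of $\psi$ has norm $O(1/J)$.

*Step 3: these nodes have correct children.* If $b_v>0$, then $\hat y_v$ is stationary for $\Gamma_v$ with residual $e'_{y_v}/b_v$. The nodes where this residual exceeds $J^{-3}$ carry total weight $\sum b_v^2\le4J^{-2}$. So the nodes with $\psi_v>0$ and residual at most $J^{-3}$ carry weight at least $1/2$.

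Each such node $v\in V_k$ has $P_v>0$ and $\chi(8m_{k+1})=1$. By Lemma C.2 and Markov's inequality, the strings with $\operatorname{gap}(s,t_v)\le\delta$ satisfy $\sum_sp_{v,*}(s)^2\ge b_v^2/2$. By (F3), each of these strings gives a child with $R=1$. Summing the squares in (C.6) yields $\|e\|^2\ge1/4$, a contradiction. □

### C.3 The Pairwise Loss

**Examples.** An example contains a record, generated as before except that any noise vector of norm above $H$ is replaced by zero. It also contains an independent uniform *tag* in $\mathbb Z_D^N\times\mathbb Z_{n^3}$.

Write the sum of the tags of a pair as $(I,\iota)$, and regard $I$ as a list of $N$ coordinates. If $\iota\ne0$, the pair's *message* consists of the entries $\mu_{v,j}$ for all $v$ and all $j\in I$. If $\iota=0$, it consists of all the secrets.

Messages are delivered by additive secret sharing. For every two distinct tags, encode their message in $\mathbb R/\mathbb Z$ by a fixed Borel injection. Split it into two summands, the first uniform and independent of everything else, and assign one summand to each tag. These shares are drawn once and form part of $\rho$. An example carries all the shares of its tag, together with the message for two copies of its own tag.

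Every pair can now read its message. Conditionally on one example, $(I,\iota)$ is uniform and independent of the other example's record.

**Checking a path.** Define $\kappa_v^I$ and $\operatorname{err}^I(v)$ by replacing every average over the $D$ coordinates with the average over $I$. For bounded secrets, uniformly in $v$,
$$\mathbb E(\kappa_v^I-\kappa_v)^2+\mathbb E(\operatorname{err}^I(v)-\operatorname{err}(v))^2\quad\text{is negligible}.\tag{C.7}$$
To see this, note that the sampled averages of $h(\mu_{v,j})^2$, $s_j\mu_{v,j}$ and $|t_{v,j}|-s_jt_{v,j}$ have variances at most $\nu^4/N$, $H^2/N$ and $4/N$. The map $y\mapsto1/\max\{1,\sqrt y\}$ is Lipschitz. Changing $\kappa_v$ changes each entry of $t_v$ by at most $\nu|\kappa_v^I-\kappa_v|$. Division by $\delta$ or $\gamma$ and the maximum over $K$ edges cost only powers of $n$.

**Lemma C.4.** *For bounded secrets, a pair can compute vectors $q_v(z,z')$, symmetric in $z,z'$, with $\|q_v\|\le3\nu$. Their means $\bar q_v$ are within a negligible distance of $\operatorname{ramp}(4-\operatorname{err}(v))\,\kappa_vh(\mu_v)$. If $\nu=1$, then $\mathbb E\,q_v(z,Z')=\bar q_v$ for every example $z$ that $\rho$ can generate.*

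*Proof.* Let $\bar\xi_v(z,z')$ be the average of $[\xi_v]_\nu$ over those of the two records that are alive at $v$, or zero if neither is. Put
$$q_v^0=\operatorname{ramp}(4-\operatorname{err}^I(v))\,\kappa_v^I\,\bar\xi_v.$$
The scalar factor is independent of the records.

If $\operatorname{err}(v)>4$, this factor has negligible mean by (C.7). If $\operatorname{err}(v)\le4$, a record can be disabled on the way to $v$ only if $\theta\langle s,g\rangle\ge\gamma$ on some edge. This has probability at most $K\theta^2/(\gamma^2D)$. Replacement of a noise vector also has negligible probability. Together with (C.7), these facts give the stated mean. For $\nu>1$, take $q_v=q_v^0$.

For $\nu=1$, let $r_v(z)=\mathbb E\,q_v^0(z,Z')$ and $\bar q_v=\mathbb E\,r_v(Z)$. Whenever $Z'$ is alive at $v$, we have $\|\bar\xi_v-[\mu_v]_1\|\le\theta H$, whatever $z$ is. The same two cases therefore give
$$\|r_v(z)-\bar q_v\|\le2\theta H+\text{negligible}\le n^{-3}.$$
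Define
$$q_v(z,z')=q_v^0(z,z')-n^3\,\mathbb 1_{[\iota=0]}\big(r_v(z)+r_v(z')-2\bar q_v\big).$$
The pair can compute the correction, because it reads all the secrets when $\iota=0$. The correction has norm at most $2$. Since $r_v(Z')$ depends only on the record of $Z'$, the subtracted term has conditional mean $r_v(z)-\bar q_v$ given $z$. This proves the lemma. □

**Removing the constraints.** Define the Moreau envelope
$$W(\mathbf w)=\min_{\mathbf w'\in\mathcal C}\Big\{-\Phi(\mathbf w')+\frac{J^{13}}2\|\mathbf w-\mathbf w'\|^2\Big\}.$$
The minimized function is $J^{13}/2$-strongly convex. We use the standard properties of envelopes of weakly convex functions (see, e.g., [7]): the minimizer $\mathbf w'$ is unique and $2$-Lipschitz in $\mathbf w$, and $\nabla W(\mathbf w)=J^{13}(\mathbf w-\mathbf w')$. Its optimality condition says that $\mathbf w'$ is stationary for $\Phi$ with residual $-\nabla W(\mathbf w)$.

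Let $P^I,R^I,\Phi^I,W^I$ be defined using $\operatorname{err}^I$. Property (F2) and the bounds on $\Phi$ hold for every $I$. At the minimizer $\mathbf w'$ defining $W(\mathbf w)$, strong convexity gives
$$\|\nabla W^I(\mathbf w)-\nabla W(\mathbf w)\|\le2\|\nabla\Phi^I(\mathbf w')-\nabla\Phi(\mathbf w')\|.$$
By differentiating (C.5) and applying Cauchy–Schwarz, the square of the right side is at most
$$J^{O(1)}\Big(\sum_v(P_v^I-P_v)^2(a_v^2+b_v^2)+\sum_{u=(v,s,\tau)}(R_u^I-R_u)^2\big(a_u^2+p_{v,*}(s)^2\big)\Big),$$
where $b_v=0$ at leaves. The weights are squared coordinates of $\mathbf w'$, so they do not depend on $I$. Their total is $O(K+H/\gamma)$. By (C.7), uniformly in $\mathbf w$,
$$\mathbb E\|\nabla W^I(\mathbf w)-\nabla W(\mathbf w)\|^2\quad\text{is negligible}.\tag{C.8}$$

The unscaled loss is
$$\ell(\mathbf w;z,z')=W^I(\mathbf w)-Q(\mathbf w;q(z,z'))+J^7(K+\nu).$$
Set $\ell=0$ on pairs that cannot be decoded or that violate $\|q_v\|\le3\nu$. Such pairs do not occur under bounded secrets. Thus $\ell$ is a single symmetric function, and the secrets enter only through $\rho$.

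### C.4 Completing the Proof

*Proof of Theorem 3.* Let $L=\mathbb E\ell$. We show that stationary points of $L$ are hard to find, and then rescale.

*A stationary point reveals a correct leaf.* Suppose the secrets are bounded and $\|\nabla L(\mathbf w)\|\le J^{-5}$. By (C.8) and the linearity of $Q$,
$$\|\nabla W(\mathbf w)-\nabla Q(\mathbf w;\bar q)\|\le2J^{-5}.$$
Lemma C.4 gives $\|\bar q_v\|\le2$. Hence $\|\nabla W(\mathbf w)\|=O(J^4)$ and $\|\mathbf w-\mathbf w'\|=O(J^{-9})$.

The point $\mathbf w'$ is stationary for $\Phi+Q(\cdot;\bar q)$ with residual $\nabla Q(\mathbf w';\bar q)-\nabla W(\mathbf w)$, which has norm $O(J^{-5})$. By Lemma C.4 and (F1), Lemma C.3 applies and gives $m_K(\mathbf w')>1/16$. By (F1) again, the leaves with $\operatorname{err}\le3$ carry at least $1/20$ of the squared norm of the block $a_K$ of $\mathbf w$.

*No algorithm finds such a point.* Draw Gaussian secrets and the shares. Run $A$, and choose a leaf with probability proportional to the squared entries of the block $a_K$ of its output, or arbitrarily if that block vanishes.

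Let $U$ be the union of the lists $I$ over all $n^2$ ordered pairs in the sample, including diagonal pairs. With probability $1-o(1)$, no noise vector is replaced and none of these pairs has $\iota=0$. On this event the sample can be simulated from the tags and the observations in Lemma C.1. Indeed, a share whose partner is absent is uniform and independent, while two matching shares are uniform subject to their known sum.

Lemma C.1 shows that the chosen leaf has $\operatorname{err}\le3$ with probability $o(1)$. Therefore
$$\Pr\big\{\text{the secrets are bounded and }\|\nabla L(A(S))\|\le J^{-5}\big\}=o(1).$$
The secrets are bounded with probability $1-o(1)$. So some fixed bounded secrets and shares give $\|\nabla L(A(S))\|>J^{-5}$ with probability at least $1/2$.

*Rescaling.* The bounds above, together with $\nu^3\le n$, show that $\ell$ is nonnegative and $J^{14}\nu$-smooth. They also give $L(0)\le J^{14}n/\nu^2$, because $W^I(0)\le0$ and $Q(0;q)=0$. By (C.8) and the bound on $\nabla Q$, the gradient variance is at most $J^{28}\nu^2$. Set
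$$f(\mathbf w;z,z')=\frac{\nu^2}{J^{14}n}\,\ell\Big(\sqrt{n/\nu^3}\,\mathbf w;z,z'\Big).$$
This multiplies gradients by $J^{-14}\sqrt{\nu/n}$. The loss $f$ is nonnegative and $1$-smooth, with $F(0)\le1$ and gradient variance at most $\nu^3/n\le1$.

If $\nu>1$, then $\nu^3/n=\sigma^2$, so Assumption 3 holds. If $\nu=1$, the conditional law of $I$ does not depend on $z$, and by Lemma C.4 neither does the conditional mean of $q$. The Hájek variance is then exactly zero.

The gradient threshold becomes
$$J^{-19}\sqrt{\nu/n}=J^{-19}\max\big\{(\sigma/n)^{1/3},\,n^{-1/2}\big\}.$$
Finally, $J=O(\log n)$, and the number of variables is $e^{O(DK)}\le\exp(n^C)$. □
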